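# Zeroth-Order Negative Curvature Finding with Sparse Perturbations: Trading Dense Moves for Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study negative curvature finding from function values when each query changes at most $s$ of the $d$ coordinates of a working point, whose direction may be reset at most $a$ times. The methods of Zhang, Xiong and Gu have this form and reset it in every iteration. Let $\kappa=\ell/\delta$ be the ratio of smoothness to target curvature. In the online stochastic setting, where earlier samples cannot be revisited, we prove that the optimal number of queries is
$$\Theta\Big(\kappa^2\log d\,\Big(d+\frac{d^2}{s\,(1+a/\log d)^3}\Big)\Big).$$
This holds for large $d$ when $s$ is at least a fixed power of $d$, $a\le s^{c}$, and $C(1+a/\log s)^2\le\kappa\le2^{\sqrt d}$, for absolute constants $c,C$. The lower bound allows randomization and arbitrary adaptive supports. The second term disappears once $a\ge C\sqrt\kappa\log d$. For exact values, with $a=0$, polynomially large $s$ and $C\le\kappa\le s^c$, we obtain $\Theta(d^2\sqrt\kappa\log d/s)$ when supports are pairs of blocks of a fixed partition, and $\Omega(d^2/s)$ for arbitrary supports.

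## 1 Introduction

Negative curvature finding (NCF) is the subroutine that turns a method for stationary points into a method for local minima [2]. Given an $\ell$-smooth function $f$ on $\mathbb R^d$ and a point $x_0$, one must find a direction of curvature at most $-\delta/2$ or report that $\nabla^2f(x_0)\succeq-\delta I$. Write $\kappa=\ell/\delta$.

Zhang, Xiong and Gu [1] solve NCF with $O(d\kappa^2\log^2d)$ stochastic function values or $O(d\sqrt\kappa\log d)$ exact ones. They query the points $x_0\pm\mu e_i$ and $x_0+p\pm\mu e_i$. Their methods therefore use two resources: sparse perturbations, and a dense vector $p$ that changes in every iteration. We call $p$ the *anchor*.

A gradient needs only the first resource, since $d+1$ values along the axes approximate it. Sparse perturbations are also used in zeroth-order fine-tuning [3]. Their power for curvature is less clear. An $s$-sparse query involves $s^2$ Hessian entries, so counting entries only suggests a barrier of $d^2/s^2$ queries.**Table 1.** Query complexity of NCF at constant confidence. Here $\alpha_x=1+a/\log x$.

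| Result | Setting | Support | Anchors | Function queries |
|---|---|---|---|---|
| [1, Thm. 1] | Online | $1$ | $O(\kappa^2\log^2d)$ | $O(d\kappa^2\log^2d)$ |
| **Theorem 1**† | Online | $s$ | $a$ | $\Omega\big(\kappa^2d^2\log s/(s\alpha_s^3)\big)$ |
| **Theorem 3** | Online | $s\ge2$ | $a$ | $O\big(\kappa^2(d+d^2/(s\alpha_d^3))\log^2d/\log s\big)$ |
| **Theorem 3** | Online | $s\ge2$ | $O(\sqrt\kappa\log d)$ | $O(d\kappa^2\log^2d/\log s)$ |
| [1, Thm. 2] | Deterministic | $1$ | $O(\sqrt\kappa\log d)$ | $O(d\sqrt\kappa\log d)$ |
| **Theorem 2(i)**‡ | Deterministic | two blocks | $\le c\sqrt\kappa\log s$ | $\Omega(d^2\sqrt\kappa\log s/s)$ |
| **Theorem 2(ii)**§ | Deterministic | $s$ | $0$ | $\Omega(d^2/s)$ |

† For $s\ge(\alpha_s\log d)^C$ and $C\alpha_s^2\le\kappa\le2^{\sqrt d}$. ‡ For $s\ge(\kappa\log d)^C$ and $\kappa\ge90$. § For $s\ge\log^Cd$ and $\kappa\ge90$.

The closest earlier lower bound is due to Simchowitz, El Alaoui and Recht [4]. They show that $\Omega(\log d/\sqrt{\rm gap})$ matrix–vector products are needed for a top eigenvector, and we use their spiked Wigner instance. Scalar measurements are treated in [5] for semidefiniteness testing and in [6] for round complexity. Recent zeroth-order lower bounds [7, 8] allow dense queries. Entry queries to bounded-entry matrices [9] and compressed observations of data vectors [10] are different models. To our knowledge, none of these works gives a bound in terms of support size and anchors. We therefore ask:

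*How far can sparse function queries replace the dense moves in negative curvature finding?*

**Contributions.** In the ranges of Table 1, we prove the following.

- Without anchors, sparsity multiplies the online complexity by $d/s$. Anchors reduce this penalty by at most the cube of $1+a/\log s$.
- An accelerated method attains this trade-off up to constants when $s$ is polynomial in $d$. It also reaches the query bound of [1] with $O(\sqrt\kappa\log d)$ anchors instead of $O(\kappa^2\log^2d)$.
- With exact values and fixed blocks, one anchor is worth about $d^2/s$ sparse queries.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. We assume $d\ge3$, $2\le s\le d$ and $\kappa\ge1$. We write $x_S$ for $x$ with the coordinates outside $S$ set to zero, $\mathbb R^S$ for the vectors supported on $S$, and $x\odot y=(xy^\top+yx^\top)/2$. Put $H=\nabla^2f(x_0)$.

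**Definition 1.** An algorithm *solves NCF* if, with probability at least $2/3$, either it returns $\bot$ and $H\succeq-\delta I$, or it returns a unit vector $v$ with $v^\top Hv\le-\delta/2$.

**Assumption 1.** In the *deterministic* setting, $f$ is $\ell$-smooth and $\rho$-Hessian Lipschitz, and is evaluated exactly. In the *online* setting, $f=\mathbb Ef_\xi$ and every $f_\xi$ has these two properties. Independent samples $\xi$ arrive one at a time. The current $f_\xi$ may be evaluated adaptively any number of times, but earlier samples cannot be revisited.

**Definition 2.** An *$(s,a)$-algorithm* is a randomized algorithm that holds one anchor $p\in\mathbb R^d$, initially zero, and replaces it at most $a$ times. Every query has the form
$$x_0+tp+z,\qquad t\in\mathbb R,\quad\|z\|_0\le s .$$
Fix a partition of $[d]$ into $n=\lceil d/q\rceil$ blocks of size at most $q=\lfloor s/2\rfloor$. In a *block algorithm*, every $z$ is supported on at most two blocks.

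We write $N$ for the worst-case number of evaluations. Computation and precision are unrestricted, and the output need not be sparse.

### 2.1 Sparse Hessian-Vector Product Estimators

Let $H_\xi=\nabla^2f_\xi(x_0)$. The difference quotient
$$\mu^{-2}\big[f_\xi(x_0+\mu e+\mu x)-f_\xi(x_0+\mu e)-f_\xi(x_0+\mu x)+f_\xi(x_0)\big]\tag{1}$$
is within $\rho\mu\|e\|\|x\|(\|e\|+\|x\|)$ of $e^\top H_\xi x$. Let $e$ have independent random signs on a uniformly random block and zeros elsewhere. Let $S$ be an independent uniform block. Define
$$\mathcal H_{\rm anc}(x)=n\,(e^\top H_\xi x)\,e,\qquad \mathcal H_{\rm sp}(x)=n^2(e^\top H_\xi x_S)\,e .$$
Each costs four evaluations. The first requires $x$ to be the anchor.

**Lemma 1.** Both estimators have mean $Hx$. With $V=d$ for the first and $V=d^2/s$ for the second, and for any unit vector $u$,
$$\mathbb E\|\mathcal H(x)\|^2\le CV\ell^2\|x\|^2,\qquad\mathbb E\langle\mathcal H(x),u\rangle^2\le CV\ell^2\|x\|^2/s .$$

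## 3 Lower Bounds for Sparse Negative Curvature Finding

### 3.1 Stochastic Setting

**Theorem 1.** Let $\alpha=1+a/\log s$. Suppose that $s\ge(\alpha\log d)^C$ and $C\alpha^2\le\kappa\le2^{\sqrt d}$. Every $(s,a)$-algorithm that solves online NCF, even only for quadratics, has
$$N\ge c\,\frac{d^2\kappa^2\log s}{s\,\alpha^3}.$$

**Remark 1.** The proof gives the algorithm the exact product $Hp$ for every anchor. Also, every online algorithm is a $(d,0)$-algorithm. Hence $N\ge cd\kappa^2\log d$ for all $s$ and $a$, when $d$ is large and $C\le\kappa\le2^{\sqrt d}$.

### 3.2 Deterministic Setting

**Theorem 2.** Let $\kappa\ge90$, and consider an algorithm that solves NCF for quadratics from exact values.

(i) If it is a block $(s,a)$-algorithm and $s\ge(\kappa\log d)^C$, then $a+Ns/d^2\ge c\sqrt\kappa\log s$.

(ii) If it is any $(s,0)$-algorithm and $s\ge\log^Cd$, then $N\ge cd^2/s$.

### 3.3 The Common Argument

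Both theorems reduce to estimating a hidden vector $g\sim\mathcal N(0,I_d)$. Fix $\varepsilon\in(0,1]$ and put $\lambda=1+\varepsilon$.

**Definition 3.** A *design of mass $m\ge1$* chooses symmetric matrices $Q_1,\dots,Q_{\bar k}$, each a function of the earlier answers. Given $g$ and the past, the $k$-th answer is
$$y_k\sim\mathcal N\big(\lambda(2d)^{-1/2}g^\top Q_kg,\ 1\big).$$
For every answer sequence and every matrix $X$, we require
$$\sum_k\langle Q_k,X\rangle^2\le\|X\|_F^2,\qquad\sum_k\|Q_k\|_F^2\le md.\tag{2}$$
Put $M_k=\frac2d\sum_{j\le k}Q_j^2$. The design has *$R$ windows with parameter $\beta$* if there are stopping times $0=k_0\le\dots\le k_R=\bar k$ such that, for every $r<R$,
$$v^\top M_{k_{r+1}}v\le\|v\|^2/100\quad\text{for all }v\perp O_r+\mathbb R^{J_r}.\tag{3}$$
Here $O_r$ is a subspace of dimension at most $\beta d$ determined at time $k_r$. The set $J_r$ has size at most $\beta d$ and may depend on all answers.

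**Proposition 1.** There is an absolute $\beta>0$ with the following property. Suppose that a design of mass $m$ has $R$ windows with parameter $\beta$, where
$$d/m\ge(\varepsilon^{-1}\log d)^C,\qquad R\le c\,\varepsilon^{-1}\log(d/m).$$
Then any unit vector $\hat v$ computed from the answers satisfies $\langle\hat v,g\rangle^2\le8d\,(m/d)^{1/3}$ with probability at least $0.9$.

The idea is that only an $O(\varepsilon)$ fraction of the current information about $g$ has not yet been exploited by the queries. Information produced within a window spreads over many coordinates, so by (3) little of it can be exploited in that window. Each window therefore multiplies the information by $1+O(\varepsilon)$.

This also explains the cube in Theorem 1. The hard Hessian has spectral width about $\delta\alpha^2$, which forces about $\alpha\log s$ windows. Relative to this width, the sample noise is $\sigma\asymp\kappa/\alpha^2$. Completing a window takes one anchor or about $\sigma^2d^2/s$ queries.

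## 4 Matching Algorithms

Algorithm 1 combines anchor-based variance reduction, as in [11], with an accelerated outer loop, as in [12]. Momentum for stochastic power iteration was studied in [13]. Our random-start argument follows the linear-operator view of [14].

> **Algorithm 1: ZO-NCF-Anchored$(\delta,\alpha)$**, for $1\le\alpha\le\min\{\sqrt{2\kappa},\,d/\log d\}$
>
> 1. Set $h=1/(\delta\alpha^2)$, $T=\lceil C_2\alpha\log d\rceil$, $\chi=c_1\log s/\log d$ and $V=d$.
> 2. Set $K=1$ if $\alpha=\sqrt{2\kappa}$, and $K=\lceil C_1(h\ell)^2d^2/(s\chi)\rceil$ otherwise. Set $\eta=h/K$ and $k=\lceil C_1(h\ell)^2\alpha^3V/(\chi K)\rceil$.
> 3. Set $v_{-1}=0$ and draw $v_0\sim\mathcal N(0,I)$.
> 4. For $t=0,\dots,T-1$:
>    - Make $y_t=2v_t-v_{t-1}$ the anchor and set $\Delta_0=0$.
>    - For $0\le i<K$, average $k$ fresh copies of $\mathcal H_{\rm anc}(y_t)$ into $D_i$, and set
>      $\Delta_{i+1}=\Delta_i-\eta\big(D_i+\mathcal H_{\rm sp}(\Delta_i)+\tfrac34\delta(y_t+\Delta_i)\big)$.
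>    - Set $v_{t+1}=y_t+\frac1K\sum_{i=1}^K\Delta_i$.
> 5. Estimate the Rayleigh quotients of $v_1,\dots,v_T$ to within $\delta/10$. Return a normalized $v_t$ whose estimate is at most $-0.6\delta$, or $\bot$ if there is none.
>
> The *anchor-free version* takes $\alpha=1$ and $V=d^2/s$, and replaces $\mathcal H_{\rm anc}$ by $\mathcal H_{\rm sp}$.

Running Algorithm 1 at the scales $\delta,2\delta,4\delta,\dots$ gives the online part of the next theorem.

**Theorem 3.** For every $a\ge0$, a block $(s,a)$-algorithm solves online NCF with
$$N\le C\kappa^2\,\frac{\log^2d}{\log s}\Big(d+\frac{d^2}{s(1+a/\log d)^3}\Big).$$
If $a\ge C\sqrt\kappa\log d$, the second term can be omitted. In the deterministic setting, a block $(s,0)$-algorithm solves NCF with $N\le Cd^2\sqrt\kappa\log d/s$.

**Remark 2.** Fix $\gamma>0$, and let $s\ge d^\gamma$ with $d$ large. Theorems 1–3 and Remark 1 then give the tight bounds in the abstract, with constants depending on $\gamma$. For unrestricted queries and $C\le\kappa\le2^{\sqrt d}$, the online complexity is $\Theta(d\kappa^2\log d)$. Thus exactly one logarithm can be removed from [1, Theorem 1].

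**Remark 3.** If also $C\le\kappa\le s^c$, there is a threshold at $a\asymp\sqrt\kappa\log d$. A constant factor below it, $\Omega(d^2\sqrt\kappa\log d/s)$ queries are needed. A constant factor above it, $O(d\kappa^2\log d)$ suffice. The ratio $d/(s\kappa^{3/2})$ can be polynomial in $d$.

## 5 Conclusion

We determined the trade-off between support size, anchors and queries for online NCF in the range stated in the abstract. Three cases remain open:

- For exact values and arbitrary supports, our bounds differ by a factor $\sqrt\kappa\log d$.
- Theorem 1 does not cover algorithms that revisit samples.
- We do not determine the trade-off when $a$ exceeds a small power of $s$.

# Appendix

## A Auxiliary Lemmas

**Proof of Lemma 1.** For fixed $r$, the vector $n(e^\top r)e$ has mean $r$ and second moment at most $nq\|r\|^2$. Its second moment along $u$ is at most $3n\|r\|^2$. Apply this to $r=H_\xi x$, and to $r=nH_\xi x_S$, which has $\mathbb E\|r\|^2\le n\ell^2\|x\|^2$. ∎

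In the next two lemmas, $X_k=\sum_{j\le k}b_j\zeta_j$, where $b_j\in\mathbb R^d$ is predictable and $\zeta_j$ is conditionally standard normal. Put $V_k=\sum_{j\le k}b_jb_j^\top$.

**Lemma 2** (method of mixtures, see [15]). Suppose that $V_k\preceq vI$ always, and let $0<\gamma\le1$. With probability at least $1-e^{-t}$, for all $k$,
$$\|X_k\|^2\le(1+\gamma)\operatorname{tr}V_k+4vt/\gamma .$$

*Proof.* Put $\theta=v/\gamma$. Average the martingale $\exp(\langle y,X_k\rangle-y^\top V_ky/2)$ over $y\sim\mathcal N(0,I/\theta)$. Ville's inequality gives, with the stated probability,
$$X_k^\top(V_k+\theta I)^{-1}X_k\le\log\det(I+V_k/\theta)+2t\le\operatorname{tr}V_k/\theta+2t.$$
Multiply by $v+\theta$. ∎

**Lemma 3.** Suppose that $V_k\preceq I$ always. Fix $0<\beta\le1/4$, $0<\theta\le\beta^{1/3}$, and a subspace $O$ of dimension at most $\beta d$. With probability at least $1-e^{-t}-e^{-\beta d}$,
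$$\|\operatorname{proj}_{O+\mathbb R^J}X_k\|^2\le C\Big(\beta^{1/3}\theta d+\sum_{j\le k}\|b_j-c_j\|^2+t\Big)$$
holds simultaneously for all $k$, all $|J|\le\beta d$, and all vectors $c_j$ with $\sum_{j\le k}c_jc_j^\top\preceq\theta I$.

*Proof.* Let $\theta_1=\theta\beta^{-1/3}\le1$ and $R_j=(V_j+\theta_1I)^{-1}$. Split $b_j$ into the predictable parts $b_j'=\theta_1R_jb_j$ and $b_j''=(I-\theta_1R_j)b_j$. Call the resulting martingales $X'$ and $X''$.

By the Sherman–Morrison formula, $R_jb_jb_j^\top R_j\preceq R_{j-1}-R_j$. Hence $\sum b_j'b_j'^\top\preceq\theta_1I$. There are at most $(e/\beta)^{\beta d}$ sets $J$, and each subspace has dimension at most $2\beta d$. Lemma 2 and a union bound give, with probability $1-e^{-\beta d}$,
$$\|\operatorname{proj}_{O+\mathbb R^J}X_k'\|^2\le C\theta_1\beta d\log(e/\beta)\le C\beta^{1/3}\theta d .$$

Next, $\sum b_j''b_j''^\top\preceq4I$. Since $0\preceq I-\theta_1R_j\preceq I-\theta_1R_k\preceq I$ for $j\le k$,
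$$\sum_{j\le k}\|b_j''\|^2\le\operatorname{tr}\big(V_k(I-\theta_1R_k)\big)=\sum_i\frac{\sigma_i^4}{\sigma_i^2+\theta_1},$$
where the $\sigma_i$ are the singular values of $[b_1\cdots b_k]$. Terms with $\sigma_i\le2\sqrt\theta$ sum to at most $16d\theta^2/\theta_1=16\beta^{1/3}\theta d$. By Weyl's inequality, every other $\sigma_i$ is at most twice the $i$-th singular value of $[b_j-c_j]_{j\le k}$. Those terms sum to at most $4\sum\|b_j-c_j\|^2$. Now apply Lemma 2 to $X''$. ∎

**Lemma 4** (the Rademacher–Menshov argument). Let $E_1\supseteq E_2\supseteq\cdots$ be subspaces of a Euclidean space, at most $d+1$ of them distinct. Let $T_j$ be linear maps with $\sum_{j\le k}\|T_jv\|^2\le\tau\|v\|^2$ for all $k$ and all $v\in E_k$. Then for every $v$,
$$\sum_j\|T_j\operatorname{proj}_{E_j}v\|^2\le C\tau\log^2d\,\|v\|^2 .$$

*Proof.* Decompose $\operatorname{proj}_{E_1}v$ into orthogonal pieces $v_1,v_2,\dots$ along the distinct subspaces. For a dyadic interval $I$, put $v_I=\sum_{i\in I}v_i$. Each $\operatorname{proj}_{E_j}v$ is a sum of $O(\log d)$ vectors $v_I$ that lie in $E_j$. Apply Cauchy–Schwarz to this sum.

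For a fixed $I$, apply the hypothesis at the last $j$ that uses $I$. It bounds the sum of $\|T_jv_I\|^2$ over all such $j$ by $\tau\|v_I\|^2$. Finally, $\sum_I\|v_I\|^2\le C\log d\,\|v\|^2$. ∎

A GOE matrix is $W=(G+G^\top)/\sqrt{2d}$, where $G$ has independent standard normal entries. It satisfies $\Pr(\|W\|>2+t)\le2e^{-dt^2/4}$ [16].

**Lemma 5.** Let $A=W+\lambda gg^\top/d$, with $W$ and $g$ independent. If $d\ge C\varepsilon^{-6}$, then with probability at least $0.95$,
$$\|W\|\le2+\varepsilon^2/16,\qquad\|g\|^2\le2d,\qquad\lambda_{\max}(A)\ge2+\varepsilon^2/4 .$$

*Proof.* The first two bounds follow from the tail bound above and $\chi^2$ concentration. For the third, tridiagonalize $W$ starting from $g/\|g\|$. The diagonal entries are $\mathcal N(0,2/d)$ and the $j$-th off-diagonal entry is $\chi_{d-j}/\sqrt d$ [17].

Let $k=\lfloor\sqrt d\rfloor$. With probability $1-o(1)$, the leading $k\times k$ corner of $A$ in this basis is entrywise within $d^{-1/3}$ of the path adjacency matrix plus $\lambda e_1e_1^\top$. The test vector $(\lambda^{-j})_{0\le j<k}$ gives
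$$\lambda_{\max}(A)\ge\lambda+\lambda^{-1}-1/k-3d^{-1/3}.$$
It remains to use $\lambda+\lambda^{-1}\ge2+\varepsilon^2/2$. ∎

## B Proof of Proposition 1

Set $\eta=(m/d)^{1/15}$ and $L=\eta^5d$. We will choose $\beta$ small and then a constant $K$ large. The constants $C$ below depend on neither. By enlarging the exponent in the hypothesis, we may assume $\eta\le c_0(\varepsilon/\log d)^2$, with $c_0$ as small as these choices require.

**Step 1: heavily queried directions.** Start with $U_0=0$. Obtain $U_k$ from $U_{k-1}$ by repeatedly adding a unit vector $u$, orthogonal to the current space, with $u^\top M_ku>\eta^5$, until none exists. Then $U_k$ is determined before the answer $y_k$, and
$$\dim U_{\bar k}\le\eta^{-5}\operatorname{tr}M_{\bar k}\le2\eta^5L .$$
Let $P_k$ project onto $U_k$, and put $P_k^\perp=I-P_k$ and $Q_k^\circ=P_k^\perp Q_kP_k^\perp$.

Apply Lemma 4 to the maps $\sqrt{2/d}\,Q_j$ and the spaces $U_j^\perp$. Apply it again to the maps $\langle Q_j,\cdot\rangle$ and the spaces $\{X:X=P_j^\perp XP_j^\perp\}$. For all $v$ and $X$, this gives
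$$\frac2d\sum_j\|Q_jP_j^\perp v\|^2\le\eta^4\|v\|^2,\qquad\sum_j\langle Q_j^\circ,X\rangle^2\le\|X\|_F^2/\eta .\tag{4}$$
Summing (2) over $X=v\odot e_i$ also gives $M_k\preceq(1+1/d)I$.

**Step 2: the remainder is small.** Fix an answer sequence and define $\phi(v)=\big(\sum_j(v^\top Q_j^\circ v)^2\big)^{1/2}$. Let $\|x\|^2\le2L$ and $h\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$. We claim that, with probability at least $1-e^{-L}$,
$$\frac{\lambda^2}{2d}\phi(x+h)^2\le D:=C_*\eta^4L,\tag{5}$$
where $C_*\ge1$ is absolute.

By (2) and (4), $\mathbb E\phi(h)^2\le d/\eta+2md$. Put $Z(h)=\sum_jQ_j^\circ hh^\top Q_j^\circ$. Then $\mathbb EZ\preceq\eta^4dI/2$. Applying $\operatorname{Var}(h^\top Bh)\le2\|B\|_F^2$ to each entry of $Z$ gives
$$\mathbb E\|Z-\mathbb EZ\|_F^2\le2\sum_{j,k}\langle Q_j^\circ,Q_k^\circ\rangle^2\le2md/\eta .$$
So with probability at least $1/2$, both $\phi(h)\le C\eta^7d$ and $\|Z(h)\|\le C\eta^4d$.

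By Gaussian isoperimetry, with probability $1-e^{-L}$ we can write $x+h=h'+w$, where $h'$ satisfies these two bounds and $\|w\|^2\le8L$. Then
$$\phi(h'+w)\le\phi(h')+2\sqrt{w^\top Z(h')w}+\|w\|^2/\sqrt\eta\le C\eta^2\sqrt{Ld}.$$
This proves (5). From now on $t=2D$, so $\eta^{-6}\le t\le\min\{L,\beta d\}$.

**Step 3: a Gaussian surrogate.** Let $\tilde{\mathbb P}$ be the experiment with the same design, but with $Q_k-Q_k^\circ$ in place of $Q_k$ in the mean of $y_k$. Up to a function of $P_kg$ and the earlier answers, this mean equals $\langle w_k,g\rangle$, where
$$w_k=\lambda\sqrt{2/d}\;Q_kP_kg .$$
An observer who sees $P_1g,y_1,P_2g,y_2,\dots$ therefore makes only adaptive linear measurements of $g$. Under $\tilde{\mathbb P}$, the posterior after $y_k$ is a Gaussian $\mathcal N(x_k,\Sigma_k)$, starting from $\mathcal N(0,I)$. Let $\Sigma_k^-$ be its covariance just before $y_k$.

Gaussian conditioning gives $x_k=X_k+Y_k$, where
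$$X_k=\sum_{j\le k}b_j\zeta_j,\qquad b_j=\frac{\Sigma_j^-w_j}{\sqrt{1+w_j^\top\Sigma_j^-w_j}} .$$
The martingale $Y$ has the same form, with one term for each direction added to $U$. The quadratic variations of $X$ and $Y$ sum to $I-\Sigma_k\preceq I$.

Put $E_k=\sum_{j\le k}\|w_j\|^2$. By Lemma 2, except with probability $2e^{-t}$, for all $k$,
$$\|Y_k\|^2\le C\eta^4L,\qquad\|X_k\|^2\le(1+\eta^2)E_k+C\eta^2L .\tag{6}$$
For $j\le k$ we have $P_jg=P_jx_k$. Hence (4) gives
$$\sum_{j\le k}\big\|w_j-\lambda\sqrt{2/d}\,Q_jx_k\big\|^2\le4\eta^4\|x_k\|^2 .\tag{7}$$
Whenever $E_k\le L$, (6) and (7) imply
$$\|x_k\|^2\le E_k+C\eta^2L\le2L,\qquad E_k\le\lambda^2x_k^\top M_kx_k+C\eta^2L.$$
Consequently,
$$x_k^\top\big((1+1/d)I-M_k\big)x_k\le2\varepsilon E_k+C\eta^2L .\tag{8}$$
Also $P_kg=P_k(X_{k-1}+Y_k)$. So $E_{k-1}\le L$ implies $\|w_k\|^2\le C\eta^5\le1$.

**Step 4: growth in one window.** Let $L_r=\eta L(1+K\varepsilon)^r$. The hypothesis on $R$ ensures $L_R\le L/2$. For each $r$, restart $X$ at time $k_r$. Apply Lemma 2 with $\gamma=1$, and Lemma 3 with $O=O_r$ and $\theta=80K\varepsilon L_r/d$. These applications fail with total probability at most $3Re^{-t}$. Assuming that they and (6) hold, we prove $E_{k_r}\le L_r$ by induction.

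Put $F=\varepsilon L_r\ge\eta^2L\ge1$. Suppose that $G:=E_k-E_{k_r}>KF$ for some $k\le k_{r+1}$, and take the first such $k$. Then $G\le KF+1\le2KF$ and $E_k\le L$. For large $K$, the increment $\Delta=x_k-x_{k_r}$ satisfies
$$\|\Delta\|^2\le4G+CF\le5G.$$

In the following sums, $k_r<j\le k$. Set $c_j=\lambda\sqrt{2/d}\,Q_j\Delta$. By (2),
$$\sum c_jc_j^\top\preceq(8\|\Delta\|^2/d)I\preceq\theta I.$$
By (7), and by (8) at time $k_r$,
$$\sum\|w_j-c_j\|^2\le8\,x_{k_r}^\top(M_k-M_{k_r})x_{k_r}+C\eta^4L\le CF .\tag{9}$$

We next replace $w_j$ by $b_j$. We have $\|b_j-w_j\|\le\|(I-\Sigma_j^-)w_j\|+\|w_j\|^3$. Moreover $(I-\Sigma_j^-)^2\preceq I-\Sigma_k\preceq I$ and $\operatorname{tr}(I-\Sigma_k)\le2L$. Hence
$$\sum\|b_j-w_j\|^2\le C\theta L+CF+C\eta^{10}L\le CF .$$
Thus $\sum\|b_j-c_j\|^2\le CF$. Lemma 3 and (6) now give
$$\|\operatorname{proj}_{O_r+\mathbb R^{J_r}}\Delta\|^2\le C\beta^{1/3}G+CF .$$
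Split $\Delta$ along this subspace and its complement. By (9) and (3),
$$\sqrt G\le2\|M_k^{1/2}\Delta\|+C\sqrt F\le\Big(C\beta^{1/6}+\frac{\sqrt5}{5}\Big)\sqrt G+C\sqrt F .$$
For small $\beta$ this gives $G\le CF$, which contradicts $G>KF$ for large $K$. The induction is complete, and $\|x_{\bar k}\|^2\le2L$.

**Step 5: return to the true experiment.** Put $r_k=\lambda(2d)^{-1/2}g^\top Q_k^\circ g$, and let
$$\mathcal E=\Big\{\sum_kr_k^2\le D,\ \ \langle\hat v,g\rangle^2\le8L\Big\}.$$
Apply (5) and a Gaussian tail bound to the final posterior. Together with Steps 3 and 4, this gives $\tilde{\mathbb P}(\mathcal E^c)\le(3R+4)e^{-2D}$.

The true law $\mathbb P$ adds $r_k$ to the mean of $y_k$. Let $\mathbb P'$ add it only while $\sum_{j\le k}r_j^2\le D$. Then $\mathbb P$ and $\mathbb P'$ agree on $\mathcal E$. The shifts are predictable given $g$, so $\tilde{\mathbb E}(d\mathbb P'/d\tilde{\mathbb P})^2\le e^D$. By Cauchy–Schwarz,
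$$\mathbb P(\mathcal E^c)=\mathbb P'(\mathcal E^c)\le\sqrt{(3R+4)e^{-D}}\le0.1,$$
because $R\le1/\eta$ and $D\ge\eta^{-6}$. ∎

## C Proofs of the Lower Bounds

Take $x_0=0$, take $A$ from Lemma 5, and set
$$H=\omega\big((2+\varepsilon^2/8)I-A\big),\qquad\omega=10\delta/\varepsilon^2,\qquad f(x)=\tfrac12x^\top Hx .$$
On the event of Lemma 5, $\|H\|\le9\omega$ and $\lambda_{\min}(H)<-\delta$. On this event, every unit $v$ with $v^\top Hv<0$ also has $\langle v,g\rangle^2\ge\varepsilon^2d/32$. A correct algorithm thus attains this overlap with probability at least $0.6$.

In each case below we fix the algorithm's seed and enforce its budgets on all answer sequences. We show that a budget that is too small yields a design with $m=d/\sqrt s$ satisfying Proposition 1. The hypotheses on $s$ give both $d/m\ge(\varepsilon^{-1}\log d)^C$ and $8s^{-1/6}<\varepsilon^2/32$. This is a contradiction.

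### C.1 Proof of the Online Setting (Theorem 1)

Let $\varepsilon=c_2/\alpha$ for a small constant $c_2$. Put $\sigma=\ell/(6\omega)=\kappa\varepsilon^2/60$, which is at least $30$ by hypothesis. Suppose that
$$N\le c_3\,\sigma^2d^2\log s/(s\varepsilon)\tag{10}$$
for a small constant $c_3$. The right side has the order claimed in the theorem.

Use the quadratics with Hessians $H_\xi=H-\omega\sigma W_\xi$, where $W_\xi$ is an independent GOE matrix conditioned on $\|W_\xi\|\le3$. Their mean is $H$, and $\|H_\xi\|\le\ell$ on the event of Lemma 5. Removing the conditioning changes probabilities by at most $2Ne^{-d/4}\le0.01$, so we remove it.

**The design.** Evaluating $f_\xi$ at $x$ reveals $\langle xx^\top,A+\sigma W_\xi\rangle$. When an anchor $p$ is chosen, we also reveal the $d$ numbers $\langle p\odot e_i,A\rangle$. These are all linear functionals of $(A,W_1,\dots,W_N)$.

Orthonormalize the functionals in order, and let $Q_k$ be the $A$-component of the $k$-th one. For dependent or unused functionals, take $Q_k=0$ with an independent normal answer. The vector $\sqrt{d/2}\,(W,W_1,\dots,W_N)$ is standard Gaussian. The rescaled answers therefore follow Definition 3, and the first part of (2) is Bessel's inequality.

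Let $\Pi_\xi$ project onto the span of the matrices $xx^\top$ queried on sample $\xi$ up to time $k$. Suppose that a symmetric $X$ annihilates every anchor so far. Then $(X,(-\Pi_\xi X/\sigma)_\xi)$ is orthogonal to all the functionals, so
$$\sum_{j\le k}\langle Q_j,X\rangle^2\le\sigma^{-2}\sum_\xi\|\Pi_\xi X\|_F^2 .\tag{11}$$
Such $X$ form a subspace of codimension at most $ad$. Summing over an orthonormal basis gives
$$\sum_j\|Q_j\|_F^2\le ad+N/\sigma^2\le md.$$

**The windows.** Start a new window just before each change of anchor, and whenever the current window reaches $N_0=\lfloor c_4\sigma^2d^2/s\rfloor$ evaluations. The constant $c_4$ is fixed below. Then $R\le1+a+N/N_0$. By (10), this meets the hypothesis of Proposition 1 when $c_2$ and $c_3$ are small.

Fix a window with anchor $p$. Call a sample *new* if it is first queried in this window. Call the last earlier sample the *boundary* sample, and all samples before it *old*. Old samples are never queried again. Define $M^{\rm old}$ by
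$$v^\top M^{\rm old}v=\frac2{d\sigma^2}\sum_{\xi\text{ old}}\sum_{i=1}^d\|\Pi_\xi(v\odot e_i)\|_F^2 .$$
Its trace is at most $2N/(d\sigma^2)\le2m$.

Partition $[d]$ into at most $\beta d/2$ groups $G$ of size at most $\lceil4/\beta\rceil$. Let $O$ be spanned by:

- all anchors up to and including $p$;
- the restrictions $p_G$;
- the eigenvectors of $M^{\rm old}$ with eigenvalue above $1/400$.

This space is known when the window starts, and its dimension is at most $a+\beta d/2+800m\le\beta d$.

Let $n_G$ count the queries in the window whose sparse part $z$ meets $G$. Let $J$ be the union of the groups with $n_G>d\sigma^2/800$. Since $\sum_Gn_G\le sN_0$, we have $|J|\le\beta d$ for small $c_4$.

**Verification of (3).** Let $v\perp O+\mathbb R^J$ be a unit vector. At the end of the window,
$$v^\top M_kv=\frac2d\sum_e\sum_{j\le k}\langle Q_j,v\odot e\rangle^2,$$
where $e$ runs over an orthonormal basis adapted to the span of the anchors. The vectors inside that span contribute at most $2a/d\le1/400$. For the others we use (11). Old samples then contribute at most $1/400$, and the boundary sample at most $2/\sigma^2\le1/400$.

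Consider a new sample $\xi$. Take the sparse parts $z$ of its queries that meet $G$, project them onto $p^\perp$, and let $P_G^\xi$ project onto their span. Define
$$X_e=\sum_Gv_G\odot(e-P_G^\xi e).$$
Both factors of each term are orthogonal to $p$. For each query on $\xi$, at least one of the two is also orthogonal to $z$. Hence $(tp+z)^\top X_e(tp+z)=0$ for all these queries, that is, $\Pi_\xi X_e=0$. The vectors $v_G$ have disjoint supports, so
$$\sum_e\|\Pi_\xi(v\odot e)\|_F^2\le\sum_e\|v\odot e-X_e\|_F^2\le\sum_G\|v_G\|^2\operatorname{rank}P_G^\xi .\tag{12}$$
Summed over new samples, the ranks are at most $n_G$. Since $v$ vanishes on $J$, new samples contribute at most $1/400$. The four contributions prove (3). ∎

### C.2 Proof of the Deterministic Setting (Theorem 2)

(i) Take $\varepsilon^2=90/\kappa$, so that $9\omega=\ell$. For each anchor, reveal $\langle p_S\odot e_i,A\rangle$ for all blocks $S$ and all $i$. For each query, reveal the at most three numbers $\langle z_S\odot z_{S'},A\rangle$. These $N'\le C(N+ad^2/s)$ measurements determine all function values.

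Each measurement is supported on $(S\times S')\cup(S'\times S)$ for one pair of blocks. Different pairs have disjoint supports, so orthonormalization preserves this property. In particular, $Q_j^2\preceq I_{S\cup S'}$, the projection onto $\mathbb R^{S\cup S'}$.

Use windows of $\lfloor c_4d^2/s\rfloor$ measurements. Let $O_r$ be spanned by the eigenvectors of $M_{k_r}$ with eigenvalue above $1/200$. Let $J_r$ contain the coordinates that lie in more than $d/400$ of the sets $S\cup S'$ in the window. Then (3) holds, and $|J_r|\le\beta d$ for small $c_4$.

If $a+Ns/d^2\le c\sqrt\kappa\log s$, then $N'\le md$ and $\dim O_r\le400m\le\beta d$. For small $c$, the number of windows also meets the hypothesis of Proposition 1.

(ii) Take $\varepsilon=1$ and orthonormalize the matrices $zz^\top$. Let $n_i$ count the queries with $z_i\ne0$. The argument for (12), with $p=0$ and singleton groups, gives
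$$v^\top M_{\bar k}v\le\frac2d\sum_in_iv_i^2.$$
If $N\le\beta d^2/(200s)$, then $N\le md$, and the whole run is one window with $O=0$ and $J=\{i:n_i>d/200\}$. ∎

## D Proof of the Upper Bounds (Theorem 3)

In the deterministic setting, (1) recovers $Hx$ to any desired accuracy from the $nd$ numbers $e_i^\top Hx_S$. This costs $O(d^2/s)$ block queries. The Chebyshev method of [1, Theorem 2] solves NCF with $O(\sqrt\kappa\log d)$ sufficiently accurate products, which gives the claim. The rest of this section treats the online setting.

**Removing the bias.** Add independent $\mathcal N(0,\ell^2\|x\|^2/d)$ noise to each quotient (1). Choose each $\mu$ so that the error in (1) is at most $1/(100N)$ standard deviations of this noise. The run is then within total variation $0.01$ of a run with exact bilinear forms and the same added noise. We analyze the latter. Lemma 1 still holds. Writing the noise as $\ell\langle g',x\rangle/\sqrt d$, with a fresh Gaussian vector $g'$, keeps both estimators linear in $x$.

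### D.1 One Outer Iteration

Assume for now that $\lambda_{\min}(H)\in[-2\delta,-\delta]$, with unit eigenvector $u$. Put $H'=H+\frac34\delta I$, and let a subscript $+$ denote the positive part. Define
$$b(\lambda)=\frac1K\sum_{i=1}^K(1-\eta\lambda)^i,\qquad B=b(H'),\qquad\Lambda=I-B,$$
$$\Psi(y)=\|\Lambda y\|^2+\alpha^{-3}\|y\|^2 .$$
We have $\eta\|H'\|\le1$ and $h\delta=\alpha^{-2}\le1$. On the spectrum of $H'$ it follows that:

- $|1-b(\lambda)|\asymp\min\{1,h|\lambda|\}$;
- for $\lambda\ge0$, $b\in[0,1]$ and $h\lambda b\le C(1-b)$;
- the largest value $b_*$, attained at $u$, lies in $[1+\alpha^{-2}/8,\,1+C\alpha^{-2}]$.

**Lemma 6.** For large $C_1$, we have $v_{t+1}=By_t+\nu_t$, where $\nu_t$ has conditional mean zero. The conditional expectations of $\|\nu_t\|^2$, $s\langle\nu_t,u\rangle^2$ and $h\nu_t^\top H'_+\nu_t$ are all at most $\chi\Psi(y_t)$.

*Proof.* Let $r_i$ be the centered estimation error in inner step $i$, and put $\Gamma=\max_{i<K}\mathbb E\|\Delta_i\|^2$. By Lemma 1, both $\mathbb E\|r_i\|^2$ and $s\,\mathbb E\langle r_i,u\rangle^2$ are at most
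$$\Xi=C\ell^2\big(d^2\Gamma/s+V\|y_t\|^2/k\big).$$
The parameter choices give
$$\eta^2K\Xi\le(C/C_1)\,\chi\,(\Gamma+\alpha^{-3}\|y_t\|^2).$$
This includes the case $K=1$, where $\Gamma=0$.

Next, $\mathbb E\Delta_i=((I-\eta H')^i-I)y_t$ has norm at most $C\|\Lambda y_t\|$, and $\|(I-\eta H')^i\|\le C$. Hence $\Gamma\le C\|\Lambda y_t\|^2+C\eta^2K\Xi$. For large $C_1$, we obtain $\eta^2K\Xi\le(C/C_1)\chi\Psi(y_t)$.

Finally,
$$\nu_t=-\eta\sum_{i<K}\varphi_i(H')r_i,\qquad\varphi_i(\lambda)=\frac1K\sum_{j=0}^{K-1-i}(1-\eta\lambda)^j .$$
Here $\varphi_i\le C$, and $h\lambda\varphi_i^2\le1$ for $\lambda\ge0$. The $r_i$ are martingale differences, so all three bounds follow. ∎

### D.2 Some Iterate Has Negative Curvature

Let $\mathcal U_t$ be the Chebyshev polynomial of the second kind, and put $G_t(b)=b^{t/2}\mathcal U_t(\sqrt b)$. The outer recurrence solves to
$$v_t=G_t(B)v_0+\sum_{j<t}G_{t-1-j}(B)\nu_j .\tag{13}$$
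For $b\in[0,1]$, we have $|G_t(b)|\le t+1$ and $(1-b)G_t(b)^2\le b^t$.

Let $\varrho=b_*+\sqrt{b_*^2-b_*}\ge e^{1/(4\alpha)}$. Then $G_t(b_*)=\sum_{i=0}^t\varrho^i(b_*/\varrho)^{t-i}$. Hence $G_{t+1}(b_*)\ge\varrho\,G_t(b_*)$, and $G_t(b)\le G_t(b_*)\le C\alpha\varrho^t$ for $b\in[1,b_*]$.

**The component along $u$ grows.** Given all estimator randomness, $v_T=\mathcal Lv_0$ for a linear map $\mathcal L$. Consider the run started at $v_0=u$, and put $w=\varrho^{-2}s^{-1/T}$. The bounds on $G_t$ give
$$K_*:=\sup_{0\le b\le b_*}\sum_{t\ge0}w^t\big((1-b)^2+\alpha^{-3}\big)G_t(b)^2\le C\Big(1+\frac T{\alpha\log s}\Big).$$
Let $Z=\chi\sum_{t<T}w^{t+1}\mathbb E\Psi(y_t)$. We have $\Psi(y_t)\le8\Psi(v_t)+2\Psi(v_{t-1})$. So (13) and Lemma 6 give $Z\le10\chi K_*(1+Z)$. Choosing $c_1$ small in terms of $C_2$ makes $Z\le1/400$.

The variable $u^\top\mathcal Lu/G_T(b_*)$ has mean $1$ and variance at most
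$$\sum_{t<T}\varrho^{-2(t+1)}\chi\,\mathbb E\Psi(y_t)/s\le Z .$$
So $\|\mathcal L^\top u\|\ge\varrho^T/2$ with probability at least $0.99$. The actual Gaussian start is independent of $\mathcal L$. Therefore
$$\Pr\big(\|v_T\|^2\ge10^{-4}e^{T/(2\alpha)}\big)\ge0.97 .\tag{14}$$

**Without negative curvature the norm grows more slowly.** Let $\tau$ be the first $t\ge1$ with $v_t^\top H'v_t<\delta\|v_t\|^2/20$. Define
$$\Phi(v)=\|\Lambda_+v\|^2+h\,v^\top H'_+v/\alpha .$$
For $1\le t<\tau$ we have $\|v_t\|^2\le20\alpha^3\Phi(v_t)$, and hence $\Psi(v_t)\le C\Phi(v_t)$. Also $\mathbb E\Psi(v_0)\le Cd$.

Now put $w=e^{-1/(4\alpha)}$. For $\lambda\ge0$ and $b=b(\lambda)$,
$$\sum_{t\ge1}w^t\big((1-b)^2+h\lambda/\alpha\big)G_t(b)^2\le1+\frac C\alpha\sum_{t\ge1}w^t\le C .$$
Define $\tilde v_t$ by (13) with $\nu_j\mathbf 1\{j<\tau\}$ in place of $\nu_j$. It equals $v_t$ for $t\le\tau$. Let $Z'=\sum_{t=1}^Tw^t\,\mathbb E\Phi(\tilde v_t)$.

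The last display controls the terms of (13) involving $G_i$ with $i\ge1$. Lemma 6 controls those involving $G_0$. Together they give $Z'\le Cd+C\chi(d+Z')$, so $Z'\le Cd$. Thus
$$\mathbb E\big[\mathbf 1\{\tau>T\}\|v_T\|^2\big]\le C\alpha^3d\,e^{T/(4\alpha)}\le Cd^4e^{T/(4\alpha)} .$$
For large $C_2$, Markov's inequality and (14) give $\Pr(\tau\le T)\ge0.9$. The Rayleigh quotient of $v_\tau$ for $H$ is below $-0.7\delta$.

### D.3 Testing and Query Complexity

Estimate the Rayleigh quotients by medians of means, with total failure probability $\pi$. With anchors, move the anchor to the normalized candidate and use (1) with $e=x=p$. This costs $O(T\kappa^2\log(T/\pi))$ queries. Without anchors, the directional bound in Lemma 1 gives the cost $O(T(d/s)^2\kappa^2\log(T/\pi))$. If the estimates are accurate, $v_\tau$ is accepted, and every accepted vector is a valid output.

The iterations cost $O(T(K+Kk))$ queries. Including the tests, one run therefore costs
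$$O\Big(\kappa^2\,\frac{\log^2d}{\log s}\Big(V+\frac{d^2}{s\alpha^3}\Big)\log\frac2\pi\Big)$$
queries and at most $2T$ anchors. The term $d^2/(s\alpha^3)$ is absent when $\alpha=\sqrt{2\kappa}$.

It remains to remove the assumption on $\lambda_{\min}(H)$. For a large constant $C_3$, set
$$\alpha=\min\{a/(C_3\log d),\ \sqrt{2\kappa},\ d/\log d\}.$$
For each $j\ge0$ with $2^j\delta\le\ell$, run Algorithm 1 with parameters $(2^j\delta,\,2^{-j/2}\alpha)$ and $\pi=2^{-j}/200$. Use the anchor-free version when $2^{-j/2}\alpha<1$. Return any accepted vector, or $\bot$ if there is none.

If $\lambda_{\min}(H)<-\delta$, one of these scales satisfies the assumption of Section D.1. The output is therefore correct with probability at least $0.9-0.01-0.01>2/3$.

The anchors total $O(\alpha\log d)$, which is at most $a$ for large $C_3$. The query costs are dominated by a series with terms proportional to $(1+j)2^{-j/2}$, and they sum to
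$$O\Big(\kappa^2\,\frac{\log^2d}{\log s}\Big(d+\frac{d^2}{s\max\{1,\alpha\}^3}\Big)\Big).$$
If $\alpha=\sqrt{2\kappa}$, every scale has $K=1$ and the second term is absent. If $\alpha=d/\log d$, the second term is $O(d)$. Otherwise $\max\{1,\alpha\}\asymp1+a/\log d$. This proves both online bounds. ∎
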